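# Mutually Beneficial Transfers in Networked Contest Games: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a networked contest game, each player divides a fixed budget among lottery contests with its neighbors in a graph. Díaz-García, Bullo and Marden showed that if two distinct players are joined by a path other than a direct edge, then for some item values and budgets a donation from one to the other benefits both. We give a short, self-contained proof of this theorem. We prescribe the equilibria before and after the donation, and then recover the game by solving scalar equations one at a time. Each equation is either linear or solved by the intermediate value theorem. A single construction covers all such graphs and gives a positive value to every edge. It needs no Jacobian, no perturbation argument and no numerical base case.

**Index Terms:** Alliances, budget transfers, conflict networks, lottery contests.

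## I. Introduction

Competitive resource allocation asks how agents should divide limited budgets among several simultaneous conflicts. When each conflict involves two agents, the agents and their conflicts form a graph. The equilibria of such conflict networks, and the way a local change spreads through them, are studied in [1]–[3].

One consequence of this interdependence is that a player can profit from giving resources away. Kovenock and Roberson [4] showed this for two players who face a common adversary in Colonel Blotto games, and Rietzke and Roberson [5] treated the lottery winning rule. Later work on the three-player setting considers lossy transfers [6] and transfers of contests [7]. A recent survey is [8].

Díaz-García, Bullo and Marden [9], following a preliminary version [10], extended the phenomenon to networks of lottery contests. Their main theorem says that, for suitable values and budgets, a transfer benefits both the donor and the recipient whenever a path other than a direct edge joins them. Their proof is the only one we know. It differentiates the equilibrium payoffs at zero transfer, which involves the inverse Jacobian of a map from marginal costs to budgets. Line graphs are handled by an induction that adds two players at a time by transforming an augmented matrix. The induction starts from a closed-form analysis of three players and a numerical instance with four. A matrix perturbation then closes the line into a cycle.

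We keep two ideas from [9]: describing equilibria by per-unit costs, and working along a path. The rest of the argument is replaced, with three simplifications. First, we compare two prescribed equilibria, so no equilibrium has to be differentiated. Second, the donor and all players off the path have the same cost in both equilibria. This separates the budget constraints into scalar equations. Third, the gains of the two allies follow almost directly from the way the costs move. The construction is the same for every path length, whether or not the allies are neighbors. It also treats explicitly the players and edges off the path, which [9] leaves implicit.

Section II describes the model. Section III states the theorem and gives the construction. Section IV works through an example, and Section V concludes. Two short lemmas are proved in the Appendix. No result from the references is assumed.

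## II. Model

### A. Contest Games on a Graph

We use the model of [9]. Let $\mathcal G=(\mathcal P,\mathcal E)$ be a finite simple undirected graph, whose nodes are players and whose edges are contested items. Write $\mathcal N_i$ for the set of neighbors of player $i$. Isolated nodes take part in no contest and are discarded.

An *instance* on $\mathcal G$ consists of values $v_{i,j}=v_{j,i}>0$ for $(i,j)\in\mathcal E$ and budgets $B_i>0$ for $i\in\mathcal P$. Player $i$ chooses efforts $x_{i,j}\ge 0$ with $\sum_{j\in\mathcal N_i}x_{i,j}=B_i$ and receives

$$
U_i(x)=\sum_{j\in\mathcal N_i}v_{i,j}\,\alpha(x_{i,j},x_{j,i}),\qquad \alpha(s,t)=\frac{s}{s+t},
$$

with any tie-breaking value $\alpha(0,0)\in(0,1)$. An *equilibrium* is a pure Nash equilibrium of this game. Zero values are also allowed in [9], so requiring positive values only strengthens an existence statement.

### B. Alliances through Budget Transfers

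A *transfer* of $\tau\in(0,B_a)$ from player $a$ to a different player $b$ changes their budgets to $B_a-\tau$ and $B_b+\tau$. The values and all other budgets stay the same. Let $x^*$ and $\tilde x^*$ be the equilibria before and after the transfer. The transfer is *mutually beneficial* if

$$
U_a(\tilde x^*)>U_a(x^*)\qquad\text{and}\qquad U_b(\tilde x^*)>U_b(x^*).
$$

In our instances both equilibria are unique, so this definition is unambiguous.

## III. Existence of Mutually Beneficial Transfers

The following is Theorem 1 of [9], with positivity of the values and uniqueness of the equilibria made explicit.

**Theorem 1.** *Let $a\ne b$ be players joined by a path in $\mathcal G_{a,b}=(\mathcal P,\mathcal E\setminus\{(a,b)\})$. Then some instance on $\mathcal G$, with a positive value on every edge, admits a mutually beneficial transfer from $a$ to $b$. The equilibrium is unique both before and after this transfer.*

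### A. Equilibria from Per-unit Costs

We begin with a way to write down games whose equilibria are known. The formulas are those of [9, Lemma 1], where $\lambda_i$ is interpreted as player $i$'s cost per unit of effort.

**Lemma 1.** *Fix positive values $v$ and costs $\lambda\in\mathbb R_{>0}^{\mathcal P}$. The game with budgets*

$$
B_i(\lambda)=\sum_{j\in\mathcal N_i}v_{i,j}\frac{\lambda_j}{(\lambda_i+\lambda_j)^2}
$$

*has exactly one equilibrium. In it, player $i$ wins item $(i,j)$ with probability $\lambda_j/(\lambda_i+\lambda_j)$.*

We will choose costs $\lambda$ for the game before the transfer and costs $\tilde\lambda$ for the game after it. Define

$$
\Delta_{i,j}=\frac{\tilde\lambda_j}{(\tilde\lambda_i+\tilde\lambda_j)^2}-\frac{\lambda_j}{(\lambda_i+\lambda_j)^2},
\qquad
D_i=B_i(\tilde\lambda)-B_i(\lambda)=\sum_{j\in\mathcal N_i}v_{i,j}\Delta_{i,j}.
$$

The two games differ by a transfer from $a$ to $b$ exactly when

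$$
D_i=0\ \text{ for } i\ne a,b,\qquad D_a+D_b=0,\qquad D_b>0. \tag{1}
$$

The amount transferred is then $\tau=D_b$. It is less than $B_a(\lambda)$ because $B_a(\tilde\lambda)>0$.

### B. Costs Before and After the Transfer

Take a shortest path from $a$ to $b$ in $\mathcal G_{a,b}$ and label its players $a=0,1,\dots,m=b$. Then $m\ge2$. Since the path is shortest, no edge of $\mathcal G$ other than $(a,b)$ can join two nonconsecutive players on it.

Call players $1,\dots,m$ *moving*, and give them the costs

$$
\lambda_1=\tfrac12,\qquad \lambda_{i+1}=\tfrac14\lambda_i^2\quad(1\le i\le m-2),\qquad \lambda_b=4,\qquad \tilde\lambda_1=\dots=\tilde\lambda_m=1.
$$

Call every other player, including $a$, *steady*. A steady player $j$ has $\lambda_j=\tilde\lambda_j=c_j$, where $c_j$ will be chosen below. Thus $b$ is the only player whose cost falls.

Between two steady players, $\Delta_{i,j}=0$. If $j$ is steady and $i$ is moving, then $\Delta_{j,i}=h_i(c_j)$, where

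$$
h_i(c)=\frac1{(1+c)^2}-\frac{\lambda_i}{(\lambda_i+c)^2}.
$$

We will evaluate such expressions at cost $0$ when applying the intermediate value theorem, but all costs finally chosen are positive. The next lemma collects the signs we need.

**Lemma 2.** *Let $i$ be a moving player.*

1. *If $i\ne b$, then $h_i(0)\le-1$ and $h_i(2)>0$. Also, $h_b(0)=\frac34$ and $h_b(2)=0$.*
2. *If $i\neq b$, then $\Delta_{i,i+1}>0$.*
3. *Suppose $j$ is steady with $c_j>0$, or $j=i-1$ is moving. Then $\Delta_{i,j}<0$ if $i\ne b$, and $\Delta_{i,j}>0$ if $i=b$.*

### C. Proof of Theorem 1

Give value $1$ to every edge that is not on the path, including $(a,b)$ if it is present. Let $\chi=1$ if $(a,b)\in\mathcal E$ and $\chi=0$ otherwise. The first three steps establish (1), and the fourth compares the payoffs.

*1) Players off the path.* For such a player $j$, the change $D_j$ is the sum of $h_i(c_j)$ over its moving neighbors $i$. It therefore depends on $c_j$ alone. We apply Lemma 2(1). If $j$ has no neighbor among $1,\dots,m-1$, then $c_j=2$ gives $D_j=0$. Otherwise $D_j\le-1+\frac34<0$ at $c_j=0$ and $D_j>0$ at $c_j=2$, so some $c_j\in(0,2)$ gives $D_j=0$. Fix these costs.

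*2) Players inside the path.* Write $c_a=c\in[0,2]$ and $v_{0,1}=K>0$, leaving both free for now. For $i=1,\dots,m-1$ in turn, solve $D_i=0$ for the value of the next edge:

$$
v_{i,i+1}=-\frac1{\Delta_{i,i+1}}\sum_{j\in\mathcal N_i\setminus\{i+1\}}v_{i,j}\Delta_{i,j}. \tag{2}
$$

The denominator is positive by Lemma 2(2). The sum includes $j=i-1$, and every other $j$ in it is steady. If $c>0$, Lemma 2(3) makes every $\Delta_{i,j}$ in the sum negative, so each value in turn is positive. Likewise, every neighbor of $b$ is either $m-1$ or steady, so Lemma 2(3) gives $D_b>0$ whenever $c>0$.

*3) Matching the amounts given and received.* The moving neighbors of $a$ are player $1$ and possibly $b$, so

$$
D_a=K\,h_1(c)+\chi\,h_b(c).
$$

With the values (2), both $D_a$ and $D_b$ are continuous in $c\in[0,2]$. The parameter $K$ enters (2) only through the term $K\Delta_{1,0}$, which vanishes at $c=0$. Hence the value $T$ of $D_b$ at $c=0$ does not depend on $K$. Fix $K=\max\{3,\,T+1\}$.

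At $c=0$, we have $D_a+D_b\le-K+\frac34+T<0$. At $c=2$, both $D_a=Kh_1(2)$ and $D_b$ are positive. So some $c\in(0,2)$ gives $D_a+D_b=0$. For this $c$, all values and costs are positive and (1) holds.

*4) Both allies gain.* By Lemma 1, both games have unique equilibria, and the winning probabilities are determined by the costs. The cost of $b$ falls and no other cost does. Hence $b$ wins each of its items with strictly higher probability after the transfer.

The winning probabilities of $a$ against steady players do not change. Its payoff therefore changes by

$$
K\left(\frac1{1+c}-\frac1{1+2c}\right)+\chi\left(\frac1{1+c}-\frac4{4+c}\right)
=\frac{c}{1+c}\left(\frac{K}{1+2c}-\frac{3\chi}{4+c}\right).
$$

This is positive, because $K\ge3$ and $1+2c<4+c$ for $c\in(0,2)$. So in the instance with values $v$ and budgets $B(\lambda)$, the transfer $\tau=D_b$ is mutually beneficial. $\blacksquare$

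**Remark 1.** Theorem 1 also holds if $b$ receives only $\beta\tau$ when $a$ gives up $\tau$, for any fixed $\beta\in(0,1]$. In Step 3, take $K=\max\{3,\,T/\beta+1\}$, solve $\beta D_a+D_b=0$, and set $\tau=-D_a$. The other steps are unchanged. Such losses are studied for three-player General Lotto games in [6], and are suggested as future work in [9].

## IV. Numerical Example

This example illustrates the construction and is not used in the proof. Consider a triangle on the players $a$, $1$ and $b$, with one more player $j$ adjacent only to player $1$. The path is $a,1,b$, so $v_{a,b}=v_{1,j}=1$.

Step 1 gives $c_j=1/\sqrt2$. Steps 2 and 3 give $T\approx1.042$, $v_{a,1}=K=3$, $c\approx0.024$ and $v_{1,b}\approx8.316$. The transfer is $\tau\approx1.895$. Table I shows its effect.

**Table I.** Approximate budgets and equilibrium payoffs.

| | Player $a$ | Player $1$ | Player $b$ | Player $j$ |
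|---|---|---|---|---|
| Budget before | 5.710 | 2.390 | 0.207 | 0.343 |
| Budget after | 3.815 | 2.390 | 2.102 | 0.343 |
| Payoff before | 3.857 | 8.115 | 0.930 | 0.414 |
| Payoff after | **3.906** | 4.643 | **4.181** | 0.586 |

Player $a$ gives about a third of its budget to a direct competitor. Player $1$ responds by moving effort toward $b$, and this more than compensates $a$ for the donation.

## V. Conclusions

We reproved the theorem of [9]: in a network of lottery contests, two distinct players joined by a path other than a direct edge have a mutually beneficial transfer for suitable values and budgets. The construction also shows the mechanism. After the transfer, each player inside the path moves effort toward the recipient and away from all its other contests, which relieves the donor at the far end.

Our proof produces one transfer of a definite size, as the theorem requires. It does not address whether arbitrarily small transfers are beneficial in the same instance. The derivative formulas of [9] apply to that question and to the search for the best transfer in a given game.

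## References

[1] J. Franke and T. Öztürk, "Conflict networks," *Journal of Public Economics*, vol. 126, pp. 104–113, 2015.

[2] S. Cortes-Corrales and P. M. Gorny, "Generalising conflict networks," MPRA Paper 90001, 2018.

[3] J. Xu, Y. Zenou, and J. Zhou, "Equilibrium characterization and shock propagation in conflict networks," *Journal of Economic Theory*, art. 105571, 2022.

[4] D. Kovenock and B. Roberson, "Coalitional Colonel Blotto games with application to the economics of alliances," *Journal of Public Economic Theory*, vol. 14, no. 4, pp. 653–676, 2012.

[5] D. Rietzke and B. Roberson, "The robustness of 'enemy-of-my-enemy-is-my-friend' alliances," *Social Choice and Welfare*, vol. 40, no. 4, pp. 937–956, 2013.

[6] V. Shah, K. Paarporn, and J. R. Marden, "Inefficient alliance formation in coalitional Blotto games," arXiv:2409.06899, 2024.

[7] V. Shah and J. R. Marden, "Alliance mechanisms in General Lotto games," arXiv:2601.21319, 2026.

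[8] K. Paarporn and J. R. Marden, "Move over, Prisoner's Dilemma: Colonel Blotto has arrived," arXiv:2603.25979, 2026.

[9] G. Díaz-García, F. Bullo, and J. R. Marden, "Strategic coalitions in networked contest games," arXiv:2408.00883, 2024.

[10] G. Díaz-García, F. Bullo, and J. R. Marden, "Beyond the 'enemy-of-my-enemy' alliances: Coalitions in networked contest games," in *IEEE Conference on Decision and Control*, 2023, pp. 2220–2225.

[11] Y. Cai, O. Candogan, C. Daskalakis, and C. Papadimitriou, "Zero-sum polymatrix games: A generalization of minmax," *Mathematics of Operations Research*, vol. 41, no. 2, pp. 648–655, 2016.

## Appendix

### A. Proof of Lemma 1

Let $x_{i,j}=v_{i,j}\lambda_j/(\lambda_i+\lambda_j)^2>0$. This profile spends the budgets $B_i(\lambda)$ and gives the stated winning probabilities. The function $s\mapsto v_{i,j}\alpha(s,x_{j,i})-\lambda_i s$ is strictly concave on $[0,\infty)$, and its derivative at $s=x_{i,j}$ is

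$$
\frac{v_{i,j}\,x_{j,i}}{(x_{i,j}+x_{j,i})^2}-\lambda_i=0.
$$

So $x_{i,j}$ is its unique maximizer. Sum over $j\in\mathcal N_i$. All feasible allocations of player $i$ have the same total, so $x_i$ is the unique best response to $x_{-i}$. In particular, $x$ is an equilibrium.

For uniqueness we add up the players' deviation payoffs, a standard device for pairwise constant-sum games (see, e.g., [11]). Let $y$ be any equilibrium, and let $V$ be the total value of all items. No edge has $y_{i,j}=y_{j,i}=0$. Otherwise player $i$ could win that item with certainty, at an arbitrarily small loss, by moving a little effort from an item on which its effort is positive. Hence $\sum_iU_i(y)=V=\sum_iU_i(x)$.

Since $\alpha(x_{i,j},y_{j,i})+\alpha(y_{j,i},x_{i,j})=1$ for every ordered pair of neighbors,

$$
2V=\sum_i\big[U_i(x_i,y_{-i})+U_i(y_i,x_{-i})\big]\le\sum_i\big[U_i(y)+U_i(x)\big]=2V.
$$

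The inequality holds term by term because $y$ and $x$ are equilibria. Equality therefore forces $U_i(y_i,x_{-i})=U_i(x)$ for every $i$. The best response to $x_{-i}$ is unique, so $y=x$. $\blacksquare$

### B. Proof of Lemma 2

Recall that $\frac12=\lambda_1>\dots>\lambda_{m-1}>0$ and $\lambda_b=4$.

*Part 1.* This follows from

$$
h_i(0)=1-\frac1{\lambda_i},\qquad h_i(2)=\frac{(1-\lambda_i)(4-\lambda_i)}{9(\lambda_i+2)^2}.
$$

*Part 2.* For two moving players, $\Delta_{i,j}=\frac14-\lambda_j/(\lambda_i+\lambda_j)^2$. Take $j=i+1$. If $j\ne b$, the subtracted term is less than $\lambda_j/\lambda_i^2=\frac14$. If $j=b$, it is less than $1/\lambda_b=\frac14$.

*Part 3.* If $j$ is steady with $c_j>0$, then

$$
\Delta_{i,j}=\frac{c_j}{(1+c_j)^2}-\frac{c_j}{(\lambda_i+c_j)^2}
$$

has the sign of $\lambda_i-1$, as claimed. If $j=i-1$ is moving, use the formula in Part 2. For $i\ne b$ we have $\lambda_i<\lambda_j\le\frac12$, so the subtracted term exceeds $1/(4\lambda_j)>\frac14$. For $i=b$, it is less than $\lambda_j/16<\frac14$. $\blacksquare$
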